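# Security Theorems via Leveled Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

A security theorem states an authentication or secrecy property of a protocol against a Dolev–Yao adversary. We ask whether one implementation by bit strings can make all such theorems true.

We implement the whole message algebra of strand spaces, including arbitrary messages as keys, without random oracles or circular-security assumptions. The implementation is *leveled*: it supports chains of up to $T$ encryptions and decryptions. It publishes the symbolic form of each message and hides the data that its secret atoms carry. Key cycles, adaptive corruption and dishonest keys are all permitted.

There are two main results. (1) For each constant $T\ge2$, a secure implementation of this kind exists iff perfectly correct CCA-secure public-key encryption exists. (2) Under that assumption, $T$ may grow slowly with the security parameter. A sentence of the goal language then holds of an implemented protocol, with polynomially many sessions, iff it holds in all linearly ordered realized skeletons. The protocol's roles need only be executable. Adversaries are non-uniform throughout.

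## 1 Introduction

Symbolic protocol analysis treats messages as terms, and allows the adversary a few rules for building and dismantling them. Its conclusions are valuable insofar as some cryptography behaves in this way. Guttman [18] isolated the logical form of these conclusions. A *security goal* is a sentence

$$\forall \vec x\,.\,(\phi\supset\exists \vec y\,.\,\psi)$$

of a language $\mathcal L(\Pi)$ attached to the protocol $\Pi$. Here $\phi$ is a conjunction of atomic formulas, and $\psi$ is a disjunction of such conjunctions. He showed how to establish a goal by examining the minimal executions that satisfy $\phi$.

The protocols to which this method applies may encrypt keys in cycles, release a key after using it, accept keys from the adversary, and use any message as a key. Each of these liberties is a known obstacle to *computational soundness*, the transfer of symbolic theorems to efficient adversaries acting on bit strings.

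Two features of $\mathcal L(\Pi)$ offer a way past all four. The language never mentions how a message is represented, so one key may have many representations, some less capable than others. It also expresses secrecy as the impossibility of *delivering* a value to a listener, so a secret may have a public name. We exploit both.

**Main Results.** We construct a *library*, a set of stateless algorithms for generating atoms and for pairing, projecting, encrypting and decrypting. It needs no trusted setup. A library is *secure* if an active polynomial-size adversary can produce only messages that it could derive symbolically, and learns nothing but the length of the payload of an underivable atom. The library is independent of the protocol.

- For each constant $T\ge 2$, a library secure at depth $T$ exists iff perfectly correct CCA-secure public-key encryption exists (Corollary 6.3 and Theorem 6.4). The same assumption gives security at some depth $T(\kappa)\to\infty$, where $\kappa$ is the security parameter.
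- At any secure depth, every goal achieved by an executable protocol holds of its implementation. When $T(\kappa)\to\infty$, the converse holds for goals whose conclusions do not mention the order of events. For arbitrary sentences, computational truth is then exactly truth in all linearly ordered realized skeletons (Theorem 7.1 and Corollary 7.2).

A symbolic secrecy goal also yields indistinguishability of the secret's payload (Corollary 7.3).

**What the Library Gives Up.** First, each value carries *fuel*, initially $T$, and an encryption or decryption uses one unit. Fuel bounds the length of a chain of dependent operations by honest parties. It does not bound the number of sessions, the number of uses of a key, or the computation of the adversary. Any fixed run of a protocol needs only constant fuel, however often it is repeated. Subexponentially secure primitives allow $T=\kappa^{\Omega(1)}$.

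Second, anyone can read from a bit string the term that it represents, with public names in place of the atoms. Thus the library offers no anonymity or unlinkability, which $\mathcal L(\Pi)$ does not express either.

Third, the library is purpose-built. Our results concern what can be implemented, and do not apply to deployed ciphers.

**Some Related Work.** Abadi and Rogaway [1] proved soundness for passive adversaries in the absence of key cycles. Backes, Pfitzmann and Waidner [7] and Micciancio and Warinschi [21] treated active adversaries. Later work admits transmitted symmetric keys, provided that they form no cycles and are not disclosed after use [6]. Dishonest keys have been handled by strengthening the symbolic adversary [13]. Cycles have been handled by assuming key-dependent message security [2, 4].

The closest result is that of Backes, Malik and Unruh [5], who remove the protocol restrictions for public-key encryption and signatures. Their condition on encryption is met using a programmable random oracle. Their ciphertexts hide the form of the plaintext and need no fuel. We give up those two properties, remove the oracle, and add symmetric and compound keys. Compound keys provide hashing. Dolev–Yao hashes face impossibility results for simulation-based soundness [8], and are treated with a random oracle in [10]. Our security notion is weaker than simulation. It is a variant of the deduction soundness of Cortier and Warinschi [14].

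The construction borrows several ideas. Replacing a key cycle by a chain is familiar from leveled homomorphic encryption [16], and fuel resembles step-indexing [3]. Sharing a secret among several keys follows Yao's secret sharing for monotone circuits (see [24]). Signing the encrypted shares follows Dodis and Katz [15]. The nested hybrid argument of Section 5 adapts Panjwani's analysis of adaptive corruption in shallow key graphs [22]; see also [20]. Our contribution is a representation of messages under which every protocol, under every active attack, produces such a graph.

**Structure of this Paper.** Section 2 illustrates the construction. Section 3 defines libraries and their security, and Section 4 builds ours. Section 5 proves a lemma about layered graphs of keys, to which Section 6 reduces the security of the library. Section 7 transfers security goals.

**Strand Spaces.** We use the framework of [18]. A *strand* is a finite sequence of *nodes*, each transmitting or receiving a message. A *protocol* is a finite set of strands called *roles*. It includes *listener* roles, which just receive an atom. An atom *originates* at a transmission node if that node is the first on its strand to contain the atom outside the key of an encryption.

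A *skeleton* $\mathbb A$ for $\Pi$ consists of finitely many initial segments of substitution instances of roles, a partial order on their nodes extending the strand order, and two finite sets of atoms. The atoms in $\mathsf{non}$ originate nowhere, and those in $\mathsf{unique}$ originate at most once. The skeleton is *linear* if its order is total.

An atom is *available* if it lies outside both sets, or lies in $\mathsf{unique}$ and originates nowhere. Otherwise it is *protected*. The skeleton is *realized* if each received message is derivable from earlier transmissions and available atoms. A protocol *achieves* a goal that is true in all its realized skeletons. The Appendix recalls $\mathcal L(\Pi)$.

## 2 Examples

**A Key Cycle.** Suppose a role transmits $\{k_1\}_{k_2}$ and $\{k_2\}_{k_1}$. Symbolically, these messages disclose neither key. Standard definitions of encryption give no such guarantee [12].

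We represent a key by independent seeds, one at each level $0,\dots,T$. To encrypt $k_1$ under $k_2$, we protect the level $i$ seed of $k_1$ with the level $i+1$ seed of $k_2$. The cycle becomes a graph in which every edge descends one level. A party who decrypts recovers $k_1$ without its top levels. This is still a usable key, and it has the same public name.

**A Derived Key.** Let $h=\{c\}_{\langle n,n'\rangle}$, where $c$ is a public text, $n$ is a secret nonce, and the adversary chose $n'$. The term $h$ serves as a hash. Two parties who compute it separately must be able to use it as a shared key. Handing it to a third party must not disclose $n$.

We give $h$ three seeds at each level, derived from the seeds of $c$, $n$ and $n'$ respectively. Each parent seed certifies the public keys of its child. Presenting $h$, or decrypting with it, requires all three. The seed derived from $n$ remains secret until $n$ or $h$ becomes derivable.

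**Blanchet's Example.** In the running example of [18], $A$ sends $\{\{k\}_{\mathsf{sk}(A)}\}_{\mathsf{pk}(B)}$, and $B$ answers $\{s\}_k$. The first message has fuel $T-2$. After two decryptions $B$ holds $k$ with fuel $T-4$. The answer has fuel $T-5$, and $A$ recovers $s$ with fuel $T-6$. So $T=6$ supports any number of honest runs.

## 3 Libraries

**Message Algebra.** Atoms come in finite *families* of finitely many types. A nonce, a text or a symmetric key is a family by itself. A key pair $\{K,K^{-1}\}$ is a family. A name $a$ forms a family with $\mathsf{pk}(a)$, $\mathsf{sk}(a)$ and their inverses. We count the untyped *indeterminates* of [18] as atoms of one more type. They are always available, and a substitution may replace them by arbitrary messages.

Concretely, a family is a type together with a bit string, its *family string*. An atom is a family together with an index into it. Messages are generated freely from atoms by pairing $\langle t_0,t_1\rangle$ and encryption $\{t_0\}_{t_1}$. Pairs may carry tags, which we suppress. We put $t^{-1}=t$ unless $t$ is an asymmetric atomic key. *Derivations* use five rules:

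$$t_0,t_1\vdash\langle t_0,t_1\rangle,\qquad \langle t_0,t_1\rangle\vdash t_0,\qquad \langle t_0,t_1\rangle\vdash t_1,$$

$$t_0,t_1\vdash\{t_0\}_{t_1},\qquad \{t_0\}_{t_1},\,t_1^{-1}\vdash t_0 .$$

Derivability is decidable in polynomial time, by saturating the subterms of the premises and conclusion, together with their inverses.

**Definition 3.1.** A *library* consists of the following stateless polynomial-time algorithms, each given $1^\kappa$ and $1^T$.

1. $\mathsf{Check}$ is deterministic. It maps a string $w$ either to $\bot$, or to a message $t$ and a number $f\in\{0,\dots,T\}$. In the second case $w$ is a *value* with *label* $t$ and *fuel* $f$. Its length must be polynomially bounded in $\kappa$, $T$ and the length of $t$.
2. $\mathsf{New}$ takes a family type and a *payload* string for each index. It returns a value of fuel $T$ for each atom of some family of that type.
3. $\mathsf{Open}$ is deterministic, and maps a value with atomic label to a string. On the outputs of $\mathsf{New}$ it returns the payloads. Any two values with the same label open to the same string.
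4. $\mathsf{Pair},\mathsf{Left},\mathsf{Right},\mathsf{Enc},\mathsf{Dec}$ correspond to the five rules. Each returns $\bot$ or a value whose label follows by its rule from the labels of its arguments. The fuel of the result is the least fuel of the arguments, less one for $\mathsf{Enc}$ and $\mathsf{Dec}$.

Suppose the arguments of an operation were computed by the library from calls of $\mathsf{New}$ that returned distinct families. Then the operation must succeed whenever its rule applies and the resulting fuel is non-negative.

**The Machine.** The honest parties are modeled by a machine that stores values in registers and has a hidden bit $b$. The adversary issues the following commands adaptively.

- *Generate* a family, giving two payloads $x_0,x_1$ of equal length for each index. The machine runs $\mathsf{New}$ with the payloads $x_b$. The two payloads may differ for only one atom in the game, the *tested* atom.
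- *Apply* one of the five operations to registers.
- *Input* a string, which is stored if it is a value.
- *Output* the contents of a register.

The adversary is told whether each command succeeded, and the label and fuel of each value stored. An adversary of *size* $S$ is an interactive circuit of that size which reads all replies. Thus commands and replies have total length at most $S$.

At any moment, a message is *known* if it is derivable from the labels output so far and the atoms not so far generated by the machine. A family has *appeared* if one of its atoms occurs in the label of a stored value. A *collision* is the generation of a family that has already appeared. A *breach* is a collision, or the input of a value whose label is unknown.

The adversary's *payload advantage* is the difference, between $b=0$ and $b=1$, in the probability that it outputs $1$ and the tested atom is unknown at the end.

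**Definition 3.2.** Let $T(\kappa)$ be polynomially bounded. A library is *secure at depth $T$* if every polynomial-size adversary has negligible payload advantage and, for either $b$, causes a breach with negligible probability.

**Lemma 3.3.** *Consider a game, or an initial part of one, without collisions. Suppose $t$ is known at some moment by which all its families have appeared. Then $t$ is derivable from the labels output by that moment and from atoms never generated. In particular, $t$ remains known.*

*Proof.* A family generated later occurs neither in $t$ nor in those labels. In a derivation of $t$, replace each such family by an unused family of the same type that is never generated. ∎

## 4 Places, Dossiers, and Values

**Primitives.** We use a CCA-secure public-key encryption scheme for strings of any length, a signature scheme unforgeable under chosen-message attack, and a pseudorandom function $F:\{0,1\}^\kappa\times\{0,1\}^*\to\{0,1\}^\kappa$. Both schemes are *perfectly correct*: decryption and verification succeed for all choices of coins. The encryption scheme implies one-way functions, and hence the other two primitives [17, 19, 23].

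Using a pseudorandom generator, we may assume that key generation and encryption each take $\kappa$ coins. Keys, ciphertexts and signatures have lengths fixed by $\kappa$ and the length of the message. Encryption returns a string of the proper length even under a malformed key. Tuples are encoded injectively.

Let $\varepsilon(\kappa,N)$ be the greatest advantage of a circuit of size $N$ against any of the three primitives. Advantage means a forging probability for signatures, and otherwise a difference of acceptance probabilities.

**Seeds.** A *seed* $z\in\{0,1\}^\kappa$ determines:

- an encryption key pair and a signature key pair, generated with the coins $F(z,\mathtt{enc})$ and $F(z,\mathtt{sig})$. Their public halves form the *public key* $\mathsf{pub}(z)$;
- a *child* seed $F(z,(\mathtt{child},h))$ for each string $h$;
- a *capsule* $\mathsf{cap}(z,x)$ for each string $x$. This consists of a public encryption key generated with coins $F(z,\mathtt{capkey})$, and an encryption of $x$ under it with coins $F(z,\mathtt{capcoins})$.

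Given $z$ and a string $\gamma$, one can decrypt and recompute to test whether $\gamma=\mathsf{cap}(z,x)$ for some $x$. If so, $z$ *opens* $\gamma$. Perfect correctness has two consequences.

- **(P1)** Any seed $z$ with $\mathsf{pub}(z)=P$ correctly decrypts all ciphertexts made under $P$, and its signatures verify under $P$.
- **(P2)** If $\mathsf{cap}(z,x)=\mathsf{cap}(z',x')$, then $x=x'$.

A family string is *well formed* if it consists of a $\kappa$-bit serial number and, for each atom of the family, a capsule and one public key for each level $0,\dots,T$.

**Places.** Each message $t$ has a list $\mathsf{pl}(t)$ of *places*, with one entry for each leaf of $t$.

- For an atom $a$, the only entry is $(a,1)$.
- For $\langle t_0,t_1\rangle$, the list is the concatenation $\mathsf{pl}(t_0)\,\mathsf{pl}(t_1)$.
- For $e=\{t_0\}_{t_1}$, the list is $(e,1),\dots,(e,m)$, where $m$ is the length of $\mathsf{pl}(t_0)\,\mathsf{pl}(t_1)$. The *parent* of $(e,j)$ is the $j$th entry of $\mathsf{pl}(t_0)\,\mathsf{pl}(t_1)$.

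A place may occur as several entries of a list. Keys and seeds below are attached to entries.

**Dossiers.** The public part of a value is a *dossier for $t$ of height $f$*. It assigns a public key to each entry of $\mathsf{pl}(t)$ at each level $i\le f$.

- For an atom, the family string must be well formed and $f\le T$. The dossier is empty, and the keys are read from the family string.
- For a pair, it consists of dossiers of height $f$ for the two components.
- For $e=\{t_0\}_{t_1}$, it contains dossiers of height $f+1$ for $t_0$ and $t_1$. For each entry $p$ of $\mathsf{pl}(e)$ and each $i\le f$, it contains a key $P$ and a *certificate*. This is a signature on $(\mathtt{cert},p,i,P)$ that verifies under the level $i+1$ key of the parent entry. For each entry of $\mathsf{pl}(t_0)$ and each $i<f$, it also contains a *lock*. This is a list of $|\mathsf{pl}(e)|+|\mathsf{pl}(t_1^{-1})|$ ciphertexts and a signature, required here only to have the lengths that $\mathsf{Enc}$ would give them.

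**Values.** A value consists of $t$, $f$, a dossier for $t$ of height $f$, and a seed for each entry of $\mathsf{pl}(t)$ at each level $i\le f$. Each seed must have the public key that the dossier assigns to it. At an entry $(a,1)$ with $a$ an atom, the level $0$ seed must open the capsule of $a$.

$\mathsf{Check}$ tests these conditions, and $\mathsf{Open}$ opens the capsule. Discarding upper levels *truncates* a dossier or value to any smaller height or fuel.

**The Operations.** A binary operation first truncates its arguments to their least fuel. An operation fails if its rule does not apply, or if the resulting fuel would be negative.

*New.* Choose a serial number and independent uniform seeds for all atoms and levels. Make each capsule from the atom's level $0$ seed and its payload. These determine the family string and the values.

*Pair, Left, Right.* Join or separate the dossiers and seeds.

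*Enc.* Let the arguments have labels $t_0,t_1$ and fuel $f+1$, and put $e=\{t_0\}_{t_1}$.

1. Take each entry $p$ of $\mathsf{pl}(e)$ and each $i\le f$, and let $z$ be the parent's seed at level $i+1$. The new seed is $F(z,(\mathtt{child},p))$. Sign its certificate with $z$.
2. For each $i<f$, let the *guard list* $\Gamma_{i+1}=(P_1,\dots,P_m)$ consist of the level $i+1$ keys of $e$, followed by those of $t_1^{-1}$. The latter come from the second argument if $t_1^{-1}=t_1$, and otherwise from the family string.
3. Take each entry $p$ of $\mathsf{pl}(t_0)$ and each $i<f$, and let $z$ be its seed at level $i$. Choose uniform shares subject to $r_1\oplus\dots\oplus r_m=z$. Let $C_l$ encrypt $((p,i),r_l)$ under $P_l$. The lock is $\vec C$ together with a signature by $z$ on $(\mathtt{lock},\Gamma_{i+1},\vec C)$.

Return $e$, $f$, the resulting dossier, and the seeds made in step 1.

*Dec.* Let the arguments have labels $e=\{t_0\}_{t_1}$ and $t_1^{-1}$, and fuel $f$. For $i<f$, let $\Gamma_{i+1}$ list their level $i+1$ keys. For each entry $p$ of $\mathsf{pl}(t_0)$ and each $i<f$:

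1. Verify the lock's signature on $(\mathtt{lock},\Gamma_{i+1},\vec C)$, under the level $i$ key of that entry in the enclosed dossier for $t_0$.
2. Decrypt each $C_l$ with the corresponding level $i+1$ seed of the arguments, and check that the plaintext has the form $((p,i),r_l)$ with $r_l\in\{0,1\}^\kappa$.
3. Take $r_1\oplus\dots\oplus r_m$ as the seed.

Combine these seeds with the dossier for $t_0$, truncated to height $f-1$. Return the result if all tests passed and $\mathsf{Check}$ accepts it. Otherwise return $\bot$.

A lock is guarded by the seeds of $e$ as well as those of $t_1^{-1}$. It can therefore stay public when $e$ is encrypted again, and no ciphertext is ever placed inside another.

**Lemma 4.1.** *These algorithms form a library.*

*Proof.* The results of $\mathsf{New}$, $\mathsf{Pair}$, $\mathsf{Left}$ and $\mathsf{Right}$ are values by construction. Those of $\mathsf{Enc}$ are values by (P1), and those of $\mathsf{Dec}$ by its final test. The capsule is part of the label, so (P2) gives the condition on $\mathsf{Open}$. A dossier holds boundedly many keys, certificates and locks per subterm occurrence, entry and level. Hence its length is polynomial.

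Suppose all values descend from calls of $\mathsf{New}$ with distinct families. Define the *canonical* seed of a place at a level to be the one chosen by $\mathsf{New}$ for an atom, and otherwise the appropriate child of the parent's canonical seed. By induction on the computation, all seeds and keys are canonical and all locks were made by $\mathsf{Enc}$. So $\mathsf{Dec}$ computes the guard lists that $\mathsf{Enc}$ used, passes its tests, and recovers the canonical seeds. ∎

## 5 Key Graphs

We now isolate the cryptographic argument in a game that does not mention messages. The *key graph game* has a hidden bit $b$. It maintains *cells*, each with a level in $\{0,\dots,T\}$ and a seed $z_c$. The adversary learns the public key of each cell when it is created. It has the following commands.

- $\mathsf{Root}(i)$ creates a cell of level $i$ with a uniform seed.
- $\mathsf{Child}(g,h)$, for $g$ of positive level, creates a cell one level lower with seed $F(z_g,(\mathtt{child},h))$. Each pair $(g,h)$ may be used once.
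- $\mathsf{Lock}(c,h,g_1,\dots,g_m)$ requires that $m\ge1$ and that $c$ have a level $i<T$. Each $g_l$ is a cell of level $i+1$ or an explicitly given public key. The game splits $z_c$ into uniform shares $r_l$, and returns the encryptions of $(h,r_l)$ under $g_l$.
- $\mathsf{Sign}(c,y)$ returns a signature on $y$ by $z_c$.
- $\mathsf{Decrypt}(g,C)$ decrypts $C$ with $z_g$. It is refused if $C$ was made under the cell $g$ by a $\mathsf{Lock}$ of a cell not yet revealed.
- $\mathsf{Reveal}(c)$ returns $z_c$.
- $\mathsf{Wrap}(c,x_0,x_1)$, with $|x_0|=|x_1|$, returns $\mathsf{cap}(z_c,x_b)$. It may be used once per cell. At most one cell, the *tested* cell, has $x_0\ne x_1$.

A $\mathsf{Child}$ command is a *link* into the new cell, with source $g$. A $\mathsf{Lock}$ command is a link into $c$, whose sources are the cells among the $g_l$. The *exposed* cells form the least set that contains the revealed cells, and contains the target of any link whose sources it contains.

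The adversary *forges* if it halts with an unexposed cell $c$ and a valid signature under its key, on a string never submitted to $\mathsf{Sign}(c,\cdot)$.

**Lemma 5.1.** *There is a polynomial $N_0$ with the following property. Let an adversary of size $S$ issue at most $Q\ge 1$ commands, and put*

$$\varepsilon=\varepsilon(\kappa,N_0(S,\kappa,T)),\qquad \eta=6(T+1)\,Q\,(2Q^2)^T\varepsilon .$$

1. *For either $b$, the adversary forges with probability at most $\eta$.*
2. *The probability that it outputs $1$ with the tested cell unexposed differs by at most $\eta$ between $b=0$ and $b=1$.*

*Proof.* Name a cell by its level and the number of the command that creates it. There are $Q$ possible names at each level. To *cut* a $\mathsf{Child}$ link is to give the new cell a fresh uniform seed. To cut a $\mathsf{Lock}$ link is to share $0^\kappa$ instead of the seed. Exposure is always computed from the commands, regardless of cuts.

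A *schedule* $\mu$ maps names to $\{0,\dots,Q\}$. In the game $G_\mu$, a link into $c$ made by the $n$th command is cut iff $n\le\mu(c)$. The zero schedule gives the original game. Call $c$ *isolated* if $\mu(c)=Q$. An *event* is a property of the commands, replies and final output. It *hides* $c$ if it implies that $c$ is created and is unexposed at the end.

We repeatedly use the following observation.

> (∗) If $g$ is isolated and $E$ hides $g$, then replacing $F(z_g,\cdot)$ by a random function changes $\Pr[E]$ by at most $\varepsilon$.

Indeed, we may stop the game at $\mathsf{Reveal}(g)$, since $E$ is then false. Until then $z_g$ is uniform, enters no lock as a plaintext, and is used only as a key for $F$.

*Claim.* Fix $b$. Let $c$ have level $i$, let $\mu$ vanish at all levels $\ge i$, and let $E$ hide $c$. Then

$$\bigl|\Pr\nolimits_{\mu}[E]-\Pr\nolimits_{\mu[c\mapsto Q]}[E]\bigr|\;\le\;\delta_i:=3\varepsilon\bigl((2Q^2)^{T-i}-1\bigr).$$

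We need the claim only for schedules with at most $i$ nonzero entries, and for events testable in size $(i+1)q$. Here $q$ is a fixed polynomial in $S,\kappa,T$ that suffices to compute exposure and verify a forgery. Each step of the induction raises $i$ by one, and adds one entry and one such test. Thus every reduction has size bounded by a single polynomial $N_0$. The induction is on $T-i$.

**Base Case.** There are no links into a cell of level $T$, so the two games coincide.

**Inductive Step.** Put $\mu_n=\mu[c\mapsto n]$, and compare $\mu_{n-1}$ with $\mu_n$. The games coincide unless the $n$th command is a link into $c$. If it is such a link and $E$ holds, some source of the link is unexposed at the end, since otherwise $c$ would be exposed.

For each name $g$ of level $i+1$, let $E_{n,g}$ be the event that $E$ holds, the $n$th command is a link into $c$, and $g$ is the first of its sources that is unexposed at the end. These events are disjoint, and

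$$\Pr\nolimits_{\mu_{n-1}}[E]-\Pr\nolimits_{\mu_n}[E]=\sum_g\bigl(\Pr\nolimits_{\mu_{n-1}}[E_{n,g}]-\Pr\nolimits_{\mu_n}[E_{n,g}]\bigr).$$

Fix $g$. The event $E_{n,g}$ hides $g$, and both schedules vanish at levels $\ge i+1$. In each game, isolate $g$ by the induction hypothesis, and then apply (∗). This costs $2\delta_{i+1}+2\varepsilon$ in all. The encryption key of $g$ is now generated from uniform coins.

A CCA adversary can simulate these last two games, using its challenge key as that of $g$. It stops with output $0$ if $c$ or $g$ is revealed, or if the $n$th command is not a link from $g$ into $c$. There remain two cases.

- *The link is a $\mathsf{Child}$.* Its uncut seed is the value of the random function at a point used nowhere else. The cut and uncut links therefore have the same distribution.
- *The link is a $\mathsf{Lock}$.* Take the first position $l$ with $g_l=g$. Choose the other shares uniformly, and let $r$ be their sum. Submit $(h,z_c\oplus r)$ and $(h,r)$ as the challenge plaintexts. These give the uncut and cut links. Since $c$ is unrevealed, a request to decrypt the challenge ciphertext with $g$ is refused. All requests that are not refused can go to the decryption oracle.

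So the two games differ by at most $\varepsilon$ on $E_{n,g}$. Summing over $n$ and $g$ gives $Q^2(2\delta_{i+1}+3\varepsilon)\le\delta_i$, which proves the claim.

For part 1, fix a name $c$ and let $E$ be a forgery under $c$. Isolate $c$ and apply (∗). Its signing key is now properly generated and used only to answer $\mathsf{Sign}$. Hence originally $\Pr[E]\le\delta_0+2\varepsilon$.

For part 2, let $E$ say that the output is $1$ and that $c$ is tested and unexposed. For each $b$, isolate $c$ and apply (∗). The capsule is now a properly randomized encryption of $x_b$, under a fresh key used nowhere else. The difference in the original games is therefore at most $2\delta_0+3\varepsilon$.

In both parts, summing over the $(T+1)Q$ names gives at most $\eta$. ∎

## 6 Security of the Library

At a given moment of the machine game, call a place $(u,j)$ *safe* if $u$ is unknown, and either $u$ is an atom or the parent of $(u,j)$ is safe. By Lemma 3.3, until a collision occurs, an unsafe place whose families have appeared remains unsafe.

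**Lemma 6.1.** *A message $t$ is unknown iff $\mathsf{pl}(t)$ has a safe entry.*

*Proof.* If $t$ is known, then for every entry $(u,j)$, the message $u$ is known by projections. For the converse, use induction on an unknown $t$. For an atom the statement is immediate. An unknown pair or encryption has an unknown immediate subterm, which has a safe entry. For a pair, this is also an entry of $\mathsf{pl}(t)$. For an encryption, it is the parent of a safe entry. ∎

**Theorem 6.2.** *For the library of Section 4, there is a polynomial $N=N(S,\kappa,T)$ such that the breach probability and the payload advantage of any adversary of size $S$ are at most*

$$N^{2T+3}\,\varepsilon(\kappa,N)+2S^22^{-\kappa}.$$

*Proof.* Given a machine adversary $A$, we build a key graph adversary $B$ that simulates the machine for $A$. It stops early only on a collision or on finding a forgery.

$B$ keeps a table assigning distinct cells $\mathsf{cell}(p,i)$ to some pairs of a place and a level. At the end of each command, before replying, it reveals every cell whose place is now unsafe, and writes those seeds into its registers. It maintains three invariants between commands.

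- **(I1)** Its registers agree with the machine's. If $p$ is safe, a stored seed for $p$ at level $i$ is the seed of $\mathsf{cell}(p,i)$, and is represented by that cell. Everything else is held explicitly.
- **(I2)** A cell in the table has been revealed iff its place is unsafe.
- **(I3)** $B$ has asked $\mathsf{cell}(p,i)$ to sign only two kinds of strings. One is $(\mathtt{cert},p',i-1,P)$, where $P$ is the key of $\mathsf{cell}(p',i-1)$. The other is $(\mathtt{lock},\Gamma,\vec C)$, where $\vec C$ was returned by a $\mathsf{Lock}$ of $\mathsf{cell}(p,i)$ with header $(p,i)$ and guard keys $\Gamma$.

We first describe the commands that cannot produce a forgery.

*Generate.* Use $\mathsf{Root}$ for all atoms and levels, use $\mathsf{Wrap}$ at level $0$, and choose a serial number. Stop if there is a collision. Otherwise the new atoms occur in no output, so their places are safe.

*Pair, Left, Right.* Rearrange the registers.

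*Output.* The label becomes known. By Lemma 6.1 all its entries become unsafe. After revealing their cells, $B$ holds the whole value.

*Enc.* Consider a new entry $p$ at level $i$. If its parent is unsafe, so is $p$, and $B$ computes the seed and certificate itself. If its parent $p'$ is safe, $B$ sets $\mathsf{cell}(p,i)=\mathsf{Child}(\mathsf{cell}(p',i+1),p)$, unless that cell already exists. It obtains the certificate with $\mathsf{Sign}$.

Now consider an entry $p$ of $\mathsf{pl}(t_0)$ at level $i$. If $p$ is unsafe, $B$ makes the lock itself. Otherwise it uses $\mathsf{Lock}$ with header $(p,i)$, followed by $\mathsf{Sign}$. It passes the guards at safe places as cells, and the others as explicit keys. The required cells exist. Those of $e$ have just been obtained, and those of a symmetric key are given by (I1). An unknown asymmetric key was generated by the machine, so it has root cells whose keys stand in its family string.

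No other command creates links or requests signatures. For the two remaining commands we need two facts.

*Fact A. A cell whose place is safe is unexposed.*

It suffices to show that the cells at unsafe places satisfy the closure conditions defining exposure. They include the revealed cells, by (I2). The child of an unsafe place is unsafe.

Finally, take a $\mathsf{Lock}$ made while forming $e=\{t_0\}_{t_1}$, and suppose its target's place is safe now. Then $t_0$ is unknown. By the decryption rule, $e$ or $t_1^{-1}$ is unknown, and so has a safe entry. That entry was also safe when the lock was made, so its cell is a source of the link. Thus the sources are not all at unsafe places. This proves Fact A.

*Fact B. Suppose a dossier assigns the key $P$ to a safe entry $p$ at level $i$. Then $\mathsf{cell}(p,i)$ exists and has key $P$, or $B$ can find a forgery in the dossier.*

Use induction on the message. A safe atom was generated by the machine, and its keys are fixed by its family string. For a pair, pass to the appropriate component.

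For an encryption, the parent $p'$ is safe. By induction, either there is a forgery, or the certificate verifies under the key of $\mathsf{cell}(p',i+1)$. That cell is unexposed by Fact A. If $B$ never asked it to sign $(\mathtt{cert},p,i,P)$, the certificate is a forgery. If $B$ did ask, (I3) gives the conclusion. This proves Fact B.

*Input.* $B$ runs $\mathsf{Check}$. If the string is a value with a known label, all its entries are unsafe, and $B$ stores it explicitly.

If the label is unknown, choose a safe entry $p$. By Fact B, either there is a forgery in the dossier, or the value contains a seed with the public key of $\mathsf{cell}(p,0)$. In the second case $B$ signs a new string with that seed. By (P1) and Fact A, this is a forgery. In either case $B$ stops.

*Dec.* $B$ verifies the lock signatures, and reports failure if one is invalid. It then treats each entry $p$ of $\mathsf{pl}(t_0)$ at each required level $i$.

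Suppose $p$ is safe. Unless Fact B yields a forgery, the lock is signed under the key of $\mathsf{cell}(p,i)$, which is unexposed. Unless this signature is itself a forgery, (I3) shows that the ciphertexts share that cell's seed, with header $(p,i)$, under exactly the keys $\Gamma_{i+1}$. By (P1), the machine would recover that seed. The seed has the required public key, and opens the capsule if one is required. So $B$ records $\mathsf{cell}(p,i)$.

Suppose $p$ is unsafe. $B$ decrypts each $C_l$ with an explicit seed or with $\mathsf{Decrypt}$. If $\mathsf{Decrypt}$ is refused, $C_l$ belongs to a lock of an unrevealed $\mathsf{cell}(p',i')$, and its plaintext has header $(p',i')$. By (I2), $p'$ is safe, so $p'\ne p$. The machine would fail its header test, and $B$ reports failure. If nothing is refused, $B$ has all the plaintexts and performs the remaining tests explicitly.

Each command preserves the invariants. With the coins of the two games identified, the simulation is exact until $B$ stops, and every breach makes it stop. There are at most $S$ generations and at most $S$ families that have appeared. The serial numbers therefore bound the collision probability by $S^22^{-\kappa}$. By Lemma 5.1(1), $B$ stops early with probability at most $\eta+S^22^{-\kappa}$.

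If $B$ does not stop early, it outputs $1$ iff $A$ does and the tested atom is unknown. In that case the tested cell is unexposed, by Fact A. Lemma 5.1(2) now bounds the payload advantage by $3\eta+2S^22^{-\kappa}$.

The size of $B$ and its number $Q$ of commands are polynomial in $S,\kappa,T$. Choose $N$ to exceed $18$, $T+1$, $2Q$ and the size of the reductions in Lemma 5.1. Then $3\eta\le N^{2T+3}\varepsilon(\kappa,N)$. ∎

**Corollary 6.3.** *Assume that perfectly correct CCA-secure public-key encryption exists.*

1. *The library is secure at every constant depth.*
2. *It is secure at some depth $T(\kappa)\to\infty$.*
3. *Suppose also that, for some $0<\beta\le1$ and every polynomial $N$, eventually $\varepsilon(\kappa,N(\kappa))\le2^{-\kappa^\beta}$. Then the library is secure at depth $\lfloor\kappa^{\beta/2}\rfloor$.*

*Proof.* Parts 1 and 3 follow directly from the bound. Part 2 is a diagonalization in the manner of Bellare [9]. Since security is non-uniform, $\varepsilon(\kappa,\kappa^d)$ is negligible for each $d$. Choose positive integers $\kappa_1<\kappa_2<\cdots$ such that $\varepsilon(\kappa,\kappa^d)\le\kappa^{-d^2}$ whenever $\kappa\ge\kappa_d$. Let $T(\kappa)$ be the number of $d$ with $\kappa_d\le\kappa$, so that $T(\kappa)\le\kappa$.

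For a polynomial-size adversary, eventually $N\le\kappa^c$ for some constant $c$. Once $T(\kappa)\ge c$, the first term of the bound is at most $\kappa^{c(2T+3)-T^2}$, which is negligible. ∎

The function in part 2 depends only on the primitives. We do not claim that it is computable.

The assumption is also necessary. The proof uses the hybrid encryption of Canetti, Krawczyk and Nielsen [11] to prevent harmless alterations of a value from counting as attacks.

**Theorem 6.4.** *If some library is secure at a constant depth $T\ge2$, then perfectly correct CCA-secure public-key encryption exists.*

*Proof.* Generate a key pair family. The value for $K$ is the public key, and the value for $K^{-1}$ is the secret key. To encrypt $x$, choose a uniform $y=(y',y'')$. Here $|y'|=|x|$, and $y''$ is a key for a deterministic, information-theoretically secure one-time message authentication code. Generate a text atom with payload $y$, and encrypt it under $K$ to obtain $w$. The ciphertext is $(w,x\oplus y')$, together with its tag under $y''$.

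To decrypt, check that $w$ has a label $\{a\}_K$ with $a$ a text. Recover $y$ by $\mathsf{Dec}$ and $\mathsf{Open}$, verify the tag, and remove the pad. The two families have different types, so Definition 3.1 gives perfect correctness.

A machine adversary simulates the CCA game as follows. It generates the key pair and outputs $K$. For the challenge, it generates a tested text $a^*$ with independent uniform payloads $y_0,y_1$, encrypts it under $K$, and outputs the result. It uses $y_0$ for the pad and the tag.

For a decryption query of the proper form, it inputs $w$ and applies $\mathsf{Dec}$, rejecting on failure. If the resulting atom is not $a^*$, it outputs and opens it. If the atom is $a^*$, it uses $y_0$. It finally outputs $1$ iff the CCA adversary guesses correctly. Barring a collision, neither $K^{-1}$ nor $a^*$ becomes known.

When $b=0$ this is the CCA game, because all values labeled $a^*$ open to $y_0$. When $b=1$, the machine's replies do not depend on $y_0$. Any query that yields $a^*$ and differs from the challenge then fails the tag test, except with negligible probability. If all such queries fail, the pad hides the plaintext perfectly. The CCA advantage is therefore negligible, since the payload advantage is. ∎

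## 7 Security Goals

**Executable Protocols.** A role is *executable* when each node is equipped with a list of *inputs* and a derivation. The inputs are atoms other than indeterminates, such as the party's keys and nonces. The derivation starts from the inputs and received messages up to and including that node. At a transmission node it ends with the message transmitted. It must remain a derivation under every substitution, which is automatic unless an indeterminate serves as a decryption key. A protocol is executable when its roles are.

**Runs.** In a *run* of $\Pi$, the adversary may have families generated, with payloads as in the machine game, and it learns their labels. At any time it may *corrupt* a generated atom, obtaining its value. It may also start sessions of any roles and advance them one node at a time.

To advance a session, the adversary chooses messages for the parameters that are new at that node. For each input it designates a generated atom or supplies a value of its own. At a reception it also supplies a string. The session checks that these are values with the expected labels, and carries out its derivation with the library. If anything fails, the session ends. Otherwise the node is recorded, and at a transmission the adversary receives the resulting value.

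A skeleton *describes* the run if it has the recorded strands, in their temporal order, and each of its protected atoms was generated for the run and never corrupted. The run *violates* a sentence if some skeleton describing it makes the sentence false. Messages are compared by their labels. By Definition 3.1(3), parties that agree on an atom also agree on its payload.

**Theorem 7.1.** *Let the library be secure at depth $T(\kappa)$, let $\Pi$ be executable, and let $\Phi$ be any sentence of $\mathcal L(\Pi)$.*

1. *If $\Phi$ is true in all realized linear skeletons for $\Pi$, then every polynomial-size adversary violates $\Phi$ with negligible probability.*
2. *Otherwise, there are a constant $T_0$ and a polynomial-time adversary that violates $\Phi$ with all but negligible probability, whenever $T(\kappa)\ge T_0$.*

*Proof.* 1. A session's decisions depend only on labels and on the success of operations. The adversary and the sessions together therefore form a polynomial-size machine adversary. Supplied strings are inputs to the machine, while transmissions and corruptions are outputs. Except with negligible probability there is no breach.

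Suppose there is none, and let $\mathbb A$ describe the run. The message of each reception was known when it was input. By Lemma 3.3, it is derivable from earlier transmissions, corrupted atoms, and atoms never generated. Atoms of the last two kinds are available in $\mathbb A$. Thus $\mathbb A$ is realized, and it satisfies $\Phi$.

2. Let $\mathbb A$ be a realized linear skeleton in which $\Phi$ is false. Choose a role and a substitution for each strand, and an adversary derivation for each reception. Finitely many families occur in $\mathbb A$, in the sessions' inputs, or in these derivations.

The adversary has a corresponding family generated for each of them, and corrupts exactly the atoms that correspond to available ones. It then takes the nodes of $\mathbb A$ in order. It designates the required inputs, and computes each reception by following the chosen derivation with the library.

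Let $T_0$ be the total number of encryptions and decryptions in all the derivations used, including those of the sessions. Except with negligible probability, the generated families are distinct. Then no operation fails, by Definition 3.1. The run is described by a copy of $\mathbb A$ with its families renamed, and $\Phi$ is false in that copy. ∎

Since $\Phi$ is arbitrary, it may have as a hypothesis that every session of a role chooses its nonce freshly. The theorem thus covers unboundedly many protected atoms, as well as the finitely many named in a goal.

**Corollary 7.2.** *Assume that perfectly correct CCA-secure public-key encryption exists. There are a single library and a depth $T(\kappa)\to\infty$ such that, for every executable $\Pi$ and every security goal $G$:*

1. *If $\Pi$ achieves $G$, then every polynomial-size adversary violates $G$ with negligible probability.*
2. *The converse holds if the conclusion of $G$ does not contain $\mathtt{Preceq}$.*

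*Proof.* Use Corollary 6.3(2). Part 1 follows from Theorem 7.1(1). For part 2, take a realized counterexample to $G$, and extend its order to a total order. It remains realized. The antecedent is positive, so it remains true under the same assignment. The conclusion does not depend on the order, so it remains false. Now apply Theorem 7.1(2). ∎

A secrecy goal says only that a listener cannot receive a value. In the implementation it says more.

**Corollary 7.3.** *Let the library be secure at depth $T(\kappa)$. Suppose the executable protocol $\Pi$ achieves the universal closure of $\phi\wedge\mathtt{Lsn}(\mathtt m,\mathtt s)\supset\mathtt{false}$, where $\phi$ is a conjunction of atomic formulas not containing $\mathtt m$.*

*Let a polynomial-size adversary end a run by announcing a bit, a skeleton and an assignment. Count its answer as $1$ if the bit is $1$, the skeleton describes the run, and the assignment satisfies $\phi$ with $\mathtt s$ denoting the tested atom. Then the probability of answer $1$ differs negligibly between $b=0$ and $b=1$.*

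*Proof.* A machine adversary can test these conditions in polynomial time. Suppose they hold and there is no breach. As in Theorem 7.1, the announced skeleton is realized.

If the tested atom were known, append a listener for it after all other nodes. This changes no origination, and by Lemma 3.3 the enlarged skeleton is realized. It contradicts the goal. So, except with negligible probability, answer $1$ implies that the tested atom is unknown. The statement follows because the payload advantage is negligible. ∎

**Conclusion.** The goal language of [18] was designed to ignore the representation of messages. That freedom suffices to make every security theorem about an executable protocol true of one leveled implementation with public labels, and chosen-ciphertext secure encryption is exactly what a library of this kind requires. We leave open whether the same assumption can support a library without fuel, or one that hides the labels of plaintexts.

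## Appendix: The Goal Language

The language $\mathcal L(\Pi)$ of [18] is first order with equality. Its variables range over nodes and messages, and its function symbols denote $\mathsf{pk}$, $\mathsf{sk}$ and key inversion. For each node of each role, a predicate says that a given node is an instance of it with given parameters. The predicate for listeners is $\mathtt{Lsn}$.

There are four further predicates. $\mathtt{Non}$ and $\mathtt{Unq}$ express membership in $\mathsf{non}$ and $\mathsf{unique}$. $\mathtt{Col}$ says that two nodes lie on one strand, and $\mathtt{Preceq}$ expresses the order of the skeleton.

We have used three properties of this semantics. Truth is invariant under type-preserving permutations of the families. Only $\mathtt{Preceq}$ depends on the order between strands. Atomic formulas remain true when strands are added or the order is extended.
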